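# Optimal Query Complexity for Smooth Convex Optimization over Transportation Plans and General Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many function values are needed to minimize a smooth convex function over a simplex or over the transportation polytope with uniform marginals. First, we introduce the *accelerated randomized mirror search* (ARMS) algorithm. It applies to any $d$-dimensional convex subset of a polytope with $m$ vertices, and finds an $\varepsilon$-minimizer with
$$\widetilde{\mathcal O}\Big(d+\sqrt{dL\log(m)/\varepsilon}\Big)$$
evaluations at feasible points, where $L$ is the affine-invariant smoothness constant. The term involving $\varepsilon$ is smaller by a factor $\sqrt d$ than for entropic accelerated gradient descent with finite differences. On the simplex, accuracy $L/d$ therefore costs as many numbers as polylogarithmically many gradients. Then, we show that this term is optimal until it reaches the cutting-plane bound $d^2$. This holds on every polytope with polynomially many vertices, and in the worst case for each $m$ between $2d$ and $2^d$. Finally, we obtain tight rates for $\ell_p$ balls with $p\le2$ and for nuclear-norm balls, and a Wasserstein barycenter algorithm in which each agent contributes one number per round.

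## 1 Introduction

Many problems in computational optimal transport (OT) minimize a smooth convex function over a polytope of probability vectors. Examples include nonlinear costs on couplings, penalized marginal constraints and smoothed Wasserstein barycenters. Accelerated methods are a standard tool for them (Nesterov, 2005; Dvurechensky et al., 2018).

Guo, Ho and Jordan (2020) proposed an accelerated randomized coordinate method, APDRCD, which reads one partial derivative per step. Their bound for measures with $n$ atoms is $\widetilde{\mathcal O}(n^{3/2}/\varepsilon)$ steps. This equals the number of scalars in the $\widetilde{\mathcal O}(\sqrt n/\varepsilon)$ gradients used by the full-gradient method. They also proposed a greedy variant, APDGCD, and distributed variants for barycenters, all of which read whole gradients. Their work raises a general question. Can an accelerated method that reads one number at a time solve such constrained problems with polynomially fewer numbers than a gradient method, and how few suffice?

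Write $\kappa=L/\varepsilon$. On a $d$-dimensional polytope with $m$ vertices, Nesterov's method with the entropy of the vertex weights uses $\mathcal O(\sqrt{\kappa\log m})$ gradients, hence $\mathcal O(d\sqrt{\kappa\log m})$ numbers. On the $\ell_1$ ball in high dimension, this count of gradients is essentially optimal (Guzmán and Nemirovski, 2015). Cutting-plane methods use $\widetilde{\mathcal O}(d^2)$ values (Protasov, 1996). In Euclidean geometry, random directions give $\mathcal O(d\sqrt\kappa)$ values (Nesterov and Spokoiny, 2017), and recent lower bounds show that the factor $d$ is necessary (Wu et al., 2026; Dorn et al., 2026). It is also necessary for nonsmooth functions (Kerger, 2026; Zhang et al., 2026).

The closest earlier result is due to Gorbunov et al. (2022). They combine random directions with an $\ell_1$ mirror step and obtain $\widetilde{\mathcal O}(\|x^*\|_1\sqrt{dL_2/\varepsilon})$ evaluations, where $x^*$ is a minimizer. Their problem is unconstrained, and $L_2$ is the Euclidean smoothness constant, which can be $d$ times the $\ell_1$ constant. Yue et al. (2023) obtain bounds through the trace of the Hessian, also without constraints. Accelerated coordinate methods that allow nonseparable constraints keep the factor $d$ (Hanzely et al., 2020). Constraints are an obstacle because random directions leave the feasible set, and because the gradient need not be small near the optimum.

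**Our contributions.** We make three contributions.

1. We introduce the ARMS algorithm and prove that it uses $\widetilde{\mathcal O}(d+\sqrt{d\kappa\log m})$ values on any convex subset of any polytope (Theorem 3.3). To the best of our knowledge, this bound is new even for the simplex.

2. We prove matching lower bounds, by reduction to the Euclidean theorem of Dorn et al. (2026) and by a direct argument for the additive term. On the simplex, and on the transportation polytope with uniform marginals, the complexity is $\widetilde\Theta(\min\{d^2,\,d+\sqrt{d\kappa}\})$ for all $\kappa\geq1$. We also show that methods that activate coordinates through nonzero partial derivatives cannot attain this rate.

3. We derive the rates in Table 1, and a distributed algorithm for barycenters under arbitrary convex constraints.

| Domain | Smoothness norm | Accelerated gradient with finite differences | ARMS |
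|---|---|---|---|
| Any polytope with $\mathrm{poly}(d)$ vertices | its own | $d\sqrt\kappa$ | $d+\sqrt{d\kappa}$ |
| Worst polytope with at most $m$ vertices, $2d\le m\le 2^d$ | its own | $d\sqrt{\kappa\log m}$ | $d+\sqrt{d\kappa\log m}$ |
| $n\times n$ transportation plans | $\ell_1$ | $n^2\sqrt\kappa$ | $n^2+n\sqrt\kappa$ |
| $\ell_p$ ball, $1\le p\le2$ | $\ell_p$ | $d\sqrt\kappa$ | $d+d^{3/2-1/p}\sqrt\kappa$ |
| $n\times n$ nuclear-norm ball | nuclear | $n^2\sqrt\kappa$ | $n^2+n^{3/2}\sqrt\kappa$ |

*Table 1: Numbers of function values, up to logarithmic factors. The last column is optimal in the sense of Corollary 4.2.*

These are query bounds. We do not claim a better arithmetic complexity for linear OT.

Several ingredients come from earlier work. The coupling of the iterates follows Fercoq and Richtárik (2015). Sampling from a local ellipsoid follows Abernethy et al. (2008). Our mirror map is a weighted form of the entropic barrier (Bubeck and Eldan, 2015), whose Frobenius-norm stability was linked to isoperimetry by Laddha et al. (2020). We choose the weight so that the trace of the objective's Hessian is small in every local metric. We then use the stability to show that a random mirror step is almost linear.

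**Organization.** Section 2 states the problem and constructs the local metrics. Section 3 presents ARMS and its complexity. Section 4 gives the lower bounds, and Section 5 discusses open questions. Longer proofs are in Appendix A, and barycenters are treated in Appendix B.

**Notation.** We write $\Delta^n$ for the probability simplex in $\mathbb R^n$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. We set $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The symbols $c_0,c_1,\dots$ denote positive universal constants. Tildes hide powers of $\log(dB/\varepsilon)$ and $\log\log m$, where $B$ is defined below.

## 2 Problem Setup

We first define the function class. We then construct measures whose covariances serve as local metrics.

### 2.1 Smooth Minimization over a Polytope

Let $P$ be the convex hull of at most $m$ points $a_j$. Let $K\subseteq P$ be a compact convex set of dimension $d\ge2$. Both sets are known to the algorithm. Define
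$$\|v\|_P=\inf\{s>0:\ v\in s(P-P)\}.$$
The objective $f$ is convex and continuously differentiable on $P$, and satisfies
$$D_f(y,x)\le \frac L2\|y-x\|_P^2\quad(x,y\in P),\qquad \max_Kf-\min_Kf\le B. \tag{1}$$
We assume $0<\varepsilon\le L\le B$. The constant $B$ enters our bounds only through logarithms.

A query $x\in K$ returns the exact value $f(x)$. The goal is to return $\hat x\in K$ with $f(\hat x)\le\min_Kf+\varepsilon$, with probability at least $2/3$. Repeating a run and keeping the best output reduces the failure probability exponentially.

Replacing $P$ by its smallest face containing $K$ preserves (1). We may therefore assume that $P$ is full-dimensional and that the relative interior of $K$ lies in the interior of $P$. We place the centroid of $K$ at the origin and let $E$ be the span of $K$.

### 2.2 Entropic Reference Measures

For $x\in P$, let
$$\psi(x)=\log m+\min\Big\{\sum_jp_j\log p_j:\ p\text{ a probability vector},\ \sum_jp_ja_j=x\Big\}.$$
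Then $0\le\psi\le\log m$. Up to a constant, $\psi$ is the Legendre transform of $h\mapsto\log\sum_je^{\langle h,a_j\rangle}$. It is therefore smooth in the interior of $P$, where
$$\nabla^2\psi(x)^{-1}=\sum_jp_j(x)(a_j-x)(a_j-x)^\top \tag{2}$$
for the minimizing weights $p(x)$.

For $\theta\in E$, let $\nu_\theta$ be the log-concave probability measure on $K$ with density proportional to
$$\exp\Big(\langle\theta,x\rangle-\frac d{\log m}\psi(x)\Big).$$
Put $\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle}d\nu_0(x)$. The mean of $\nu_\theta$ is $z(\theta)=\nabla\Lambda(\theta)$, and its covariance is $\Sigma_\theta=\nabla^2\Lambda(\theta)$. The local norms are
$$|v|_\theta=(v^\top\Sigma_\theta^{-1}v)^{1/2}\quad(v\in E),\qquad |g|_\theta^*=(g^\top\Sigma_\theta g)^{1/2}.$$
We set $\tau=L\log(m)/d$. Throughout, $Y$ is uniform on the sphere of radius $\sqrt d$ in $E$.

**Lemma 2.1.** *If $H\succeq0$ and $v^\top Hv\le L\|v\|_P^2$ for all $v$, then $\operatorname{tr}(H\Sigma_\theta)\le\tau$ for every $\theta$.*

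*Proof.* The inequality of Brascamp and Lieb (1976) states that a density proportional to $e^{-V}$ on an open convex set, with $\nabla^2V\succ0$, has covariance at most $\mathbb E(\nabla^2V)^{-1}$. Applying it in $E$ to $X\sim\nu_\theta$ gives, for every $h$,
$$h^\top\Sigma_\theta h\le\frac{\log m}d\,\mathbb E\sup_{v\in E\setminus\{0\}}\frac{\langle h,v\rangle^2}{v^\top\nabla^2\psi(X)v}\le\frac{\log m}d\,\mathbb E\,h^\top\nabla^2\psi(X)^{-1}h .$$
Since $\|a_j-X\|_P\le1$, equation (2) gives $\operatorname{tr}(H\nabla^2\psi(X)^{-1})\le L$. ∎

We will use the following mean-value bound twice. If $\phi$ has Laplacian at most $b$ on a centered ball of radius $\varrho$ in $\mathbb R^d$, then its average over the boundary sphere is at most
$$\phi(0)+b\varrho^2/(2d). \tag{3}$$
This holds because $\phi(x)-b|x|^2/(2d)$ is superharmonic.

**Lemma 2.2.** *For every $\theta\in E$ and $x,y\in K$:*

*(a) $D_f(y,x)\le\frac\tau2|y-x|_\theta^2$.*

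*(b) $|\nabla f(y)-\nabla f(x)|^*_\theta\le\sqrt{\tau L}\,\|y-x\|_P$.*

*(c) If $x+s\Sigma_\theta^{1/2}Y\in K$ for all values of $Y$, then $\mathbb E\,D_f(x+s\Sigma_\theta^{1/2}Y,x)\le\tau s^2/2$.*

*Proof.* Suppose first that $f$ is twice continuously differentiable. Each of its Hessians $H$ satisfies the hypothesis of Lemma 2.1. Hence $v^\top Hv\le\tau|v|_\theta^2$ on $E$, which gives (a). By Cauchy–Schwarz,
$$v^\top H(y-x)\le\sqrt{\tau L}\,|v|_\theta\,\|y-x\|_P,$$
which gives (b). The function $v\mapsto D_f(x+\Sigma_\theta^{1/2}v,x)$ has Laplacian at most $\tau$, so (3) gives (c).

In general, apply this argument to $\mathbb Ef((1-\gamma)x+\gamma U)$, where $U$ has a smooth density compactly supported in the interior of $P$. Then let $\gamma\to0$. ∎

Part (c) is the source of the speedup. A random step of local length $s\sqrt d$ pays only for the worst-case curvature of a step of length $s$.

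## 3 Accelerated Randomized Mirror Search

We describe the algorithm in Section 3.1, analyze it in Section 3.2, and specialize it in Section 3.3.

### 3.1 The ARMS Algorithm

Let $\ell=c_0\log(2dB\log(m)/\varepsilon)$, with $c_0$ sufficiently large. Set
$$t_0=\frac1{\ell^2\sqrt d},\qquad A^*=\frac{30d\ell}\varepsilon,\qquad \zeta=\frac{e^{-\ell}}{A^*},\qquad W(A)=\min\Big\{A,\sqrt{Ad/\tau}\Big\},$$
$$T=\Big\lceil2000\,\ell^3\big(d+\sqrt{dL\log(m)/\varepsilon}\big)\Big\rceil .$$
The choice of $c_0$ makes $\ell$ larger than any constant we need. It also makes each of the finitely many polynomials in $\ell,d,B/\varepsilon,\log m$ that occur below at most $e^{\ell/10}$.

The algorithm calls two subroutines at points $x$ in the relative interior of $K$.

- $\mathrm{Der}(x,v)$ returns $(f(x+hv)-f(x))/h$. Here $h>0$ is chosen so that $x+hv\in K$ and $Lh\|v\|_P^2\le e^{-\ell}\zeta$. By (1), the result is within $e^{-\ell}\zeta$ of $\langle\nabla f(x),v\rangle$.
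- $\mathrm{Norm}(x,\theta)$ draws $J=\lceil16\ell\rceil$ independent standard Gaussian vectors $Z_j$ in $E$ and returns
$$\widehat G=\zeta+\Big(\frac2J\sum_{j=1}^J\mathrm{Der}(x,\Sigma_\theta^{1/2}Z_j)^2\Big)^{1/2}.$$

We have $\chi_J^2/J\in[1/2,2]$ with probability at least $1-2e^{-J/16}$. So, with probability at least $1-2e^{-\ell}$,
$$|\nabla f(x)|_\theta^*\le\widehat G\le2|\nabla f(x)|_\theta^*+2\zeta. \tag{4}$$

> **Algorithm 1: ARMS**
>
> **Initialize** $\theta=0$, $x=z(0)$ and $A=1/B$.
>
> **While** $A<A^*$, for at most $T$ iterations:
>
> 1. Set $z=z(\theta)$, $\widehat G_x=\mathrm{Norm}(x,\theta)$ and $a=\min\{W(A)/(\ell^2d),\ t_0/\widehat G_x\}$.
> 2. Set $A'=A+a$, $y=(Ax+az)/A'$ and $\widehat G_y=\mathrm{Norm}(y,\theta)$.
> 3. Draw $Y$. Let $\xi$ be $\mathrm{Der}(y,\Sigma_\theta^{1/2}Y)/(\sqrt\ell\,\widehat G_y)$, clipped to $[-1,1]$. Draw $\sigma\in\{-1,1\}$ with mean $\xi$.
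> 4. With $s=a\sqrt\ell\,\widehat G_y$, set
> $$\theta'=\theta-\sigma s\,\Sigma_\theta^{-1/2}Y,\qquad x'=y+\frac{W(A')}{A'}\big(z(\theta')-z\big).$$
> 5. Replace $(\theta,x,A)$ by $(\theta',x',A')$.
>
> **Output** $x$.

We call an iteration *full* if $a=W(A)/(\ell^2d)$, and *short* otherwise.

The iterates stay feasible because of the invariant
$$Ax-W(A)z\in(A-W(A))K.$$
It holds initially. Since $W$ is nondecreasing and $1$-Lipschitz, we have $a+W(A)-W(A')\ge0$, and therefore
$$A'y-W(A')z=\big(Ax-W(A)z\big)+\big(a+W(A)-W(A')\big)z\in(A'-W(A'))K. \tag{5}$$
The left side equals $A'x'-W(A')z(\theta')$, so the invariant is preserved. Each $x$ and $y$ is thus a convex combination of points of $K$ with positive weight on some $z(\theta)$. In particular, it lies in the relative interior of $K$.

### 3.2 Complexity Analysis of ARMS

The map $z(\cdot)$ is nonlinear, so the primal step is not exactly spherical. For a random step, the nonlinear remainder is smaller than its worst-case bound by a factor of order $\sqrt d$.

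**Lemma 3.1.** *There is $\chi\in[1,c_1\sqrt{\log d}]$ with the following property. Fix $\theta$ and choose coordinates on $E$ in which $\Sigma_\theta=I$. Put $\omega(w)=z(\theta+w)-z(\theta)-w$.*

*(a) The set $K$ contains the ball of radius $1/3$ around $z(\theta)$.*

*(b) If $|w|\le1/(4\chi)$, then $|\omega(w)|\le|w|$ and $D_\Lambda(\theta+w,\theta)\le|w|^2$.*

*(c) If $w$ is uniform on the sphere of radius $\varrho\le1/(4\chi)$, then $\mathbb E|\omega(w)|^2\le25\chi^2\varrho^4/d$.*

The proof is in Appendix A.1.

We analyze an *ideal run*, which differs from Algorithm 1 in two ways:

- Any norm estimate violating (4) is replaced by the true local gradient norm plus $\zeta$.
- Step 3 uses the exact directional derivative.

Since $\widehat G_y\ge\zeta$, the second change moves $\xi$ by at most $e^{-\ell}$. The two runs can therefore be coupled so that they agree with probability at least $1-5Te^{-\ell}\ge0.9$.

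Let $x^*$ minimize $f$ on $K$, and let $u=(1-e^{-\ell})x^*$. Define the potential
$$\Phi=A\big(f(x)-f(u)\big)+\Lambda(\theta)-\langle\theta,u\rangle+d(\ell+1)+1 .$$

**Lemma 3.2.** *In each iteration of the ideal run, conditionally on the past and on the two norm estimates,*
$$\mathbb E\Phi'\le\Phi-\frac{\mathbf 1\{\text{the iteration is short}\}}{64\ell^2}+e^{-\ell/4}.$$

The proof is in Appendix A.2. Short iterations decrease the potential, while full iterations increase $A$ at the accelerated rate. This gives the main result.

**Theorem 3.3.** *Under (1), with probability at least $2/3$, ARMS returns $\hat x\in K$ with $f(\hat x)\le\min_Kf+\varepsilon$. It uses*
$$\mathcal O\left(\Big(d+\sqrt{\frac{dL\log m}\varepsilon}\Big)\log^4\frac{2dB\log m}\varepsilon\right)$$
*function values, all at points of $K$.*

The proof is in Appendix A.3.

### 3.3 Transportation Plans and Other Domains

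The first two rows of Table 1 are the case $K=P$. The other rows use the freedom to choose $K$ inside $P$.

**Corollary 3.4.** *The following numbers of values suffice for convex $f$.*

*(a) $\widetilde{\mathcal O}(n^2+n\sqrt\kappa)$ on $\{X\ge0:X\mathbf 1=r,\ X^\top\mathbf 1=l\}$, for any $r,l\in\Delta^n$, if $f$ is $L$-smooth in the entrywise $\ell_1$ norm on $\Delta^{n^2}$.*

*(b) $\widetilde{\mathcal O}(d+d^{3/2-1/p}\sqrt\kappa)$ on the unit $\ell_p$ ball, $1\le p\le2$, if $f$ is $L$-smooth in the $\ell_p$ norm on $\mathbb R^d$.*

*(c) $\widetilde{\mathcal O}(n^2+n^{3/2}\sqrt\kappa)$ on the unit nuclear-norm ball, if $f$ is $L$-smooth in the nuclear norm on $\mathbb R^{n\times n}$.*

*Proof.* For (a), take $P=\Delta^{n^2}$. (If the feasible set is a segment, one-dimensional search suffices.)

For (b), let $P$ be the $\ell_1$ ball of radius $d^{1-1/p}$. It has $2d$ vertices, and (1) holds with smoothness constant $4d^{2-2/p}L$.

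For (c), take a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. Every matrix $H$ satisfies $\|H\|_{\rm op}\le2\max_{v,v'\in\mathcal N}|v^\top Hv'|$. By duality, $P=2\operatorname{conv}\{\pm vv'^\top:v,v'\in\mathcal N\}$ lies between the nuclear-norm balls of radii $1$ and $2$. Here $d=n^2$ and $\log m=\mathcal O(n)$. ∎

## 4 Lower Bounds

Throughout this section, the dimension exceeds a universal constant and algorithms may be randomized.

### 4.1 The Dependence on the Accuracy

We use the following result of Dorn et al. (2026, Theorem 2.1). Consider convex functions on $\mathbb R^k$ with Euclidean smoothness constant $L_2$ and a minimizer of norm at most $R$. When $L_2R^2/\varepsilon$ exceeds a universal constant, finding an $\varepsilon$-minimizer from exact values requires
$$\Omega\big(k\min\{k,\sqrt{L_2R^2/\varepsilon}\}\big) \tag{6}$$
queries. Since runs can be repeated and compared, the convention for success affects (6) by at most a logarithmic factor.

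**Theorem 4.1.** *Fix any Euclidean structure, and any origin in the relative interior of $K$. Let $Z$ be a standard Gaussian vector in the span of $K$, and suppose that*
$$\mathbb E\inf\{s>0:Z\in sK\}\le M.$$
*Suppose also that the norm in which smoothness is measured satisfies $|v|\le D\|v\|$. If $\sqrt{d\kappa}\ge c_2MD$, then every algorithm needs*
$$\widetilde\Omega\Big(\min\Big\{d^2,\ \frac{d^{3/2}\sqrt\kappa}{MD}\Big\}\Big)$$
*function values.*

*Proof.* The polar body $K^\circ$ has Gaussian width at most $M$. By the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2), a random section of codimension $j$ has expected diameter $\mathcal O(M/\sqrt j)$. So there is a subspace $F$ of dimension $\lceil d/2\rceil$ for which $K^\circ\cap F$ has diameter $\mathcal O(M/\sqrt d)$. Let $\Pi$ be the orthogonal projection onto $F$. By polarity, $\Pi K$ contains the centered ball of radius $R=c_3\sqrt d/M$.

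Let $\phi$ be a convex function on $F$ with Euclidean smoothness constant $L/D^2$ and a minimizer in that ball. Then $f=\phi\circ\Pi$ is $L$-smooth in $\|\cdot\|$, and $\min_Kf=\min\phi$. Its range on $K$ is at most $L/2$ times the squared $\|\cdot\|$-diameter of $K$. Each query to $f$ is one query to $\phi$, and an $\varepsilon$-minimizer of $f$ projects to one of $\phi$. Now apply (6). ∎

**Corollary 4.2.** *Consider any row of Table 1, with uniform marginals in the third row. Let $S$ be the term containing $\kappa$ in the last column, and let $d$ be the dimension of the domain. If $S\ge c_4d\log d$, then the query complexity is $\widetilde\Theta(\min\{d^2,S\})$. In the first row this holds for each individual polytope.*

*Proof.* The upper bounds follow from Section 3 and Protasov (1996). For the lower bounds, we apply Theorem 4.1 row by row.

1. Put $K=P$ in isotropic position. Then $K$ lies in the ball of radius $d+1$, and $M=\mathcal O(\log d)$ (Bizeul and Klartag, 2025, equation (11) and Corollary 1.7). Thus $MD=\mathcal O(d\log d)$.

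2. Let $k=\lfloor\log m/\log(2d)\rfloor$ and $K=P=\{x:\|x\|_\infty\le1,\ \|x\|_1\le k\}$. This polytope has $2^k\binom dk\le m$ vertices. We can take $D=2\sqrt k$ and $M=\sqrt{2\log(2d)}+d/k$. Thus $MD=\mathcal O(d\log d/\sqrt{\log m})$.

3. Use the matrix with all entries $1/n^2$ as the origin. Each entry of $Z$ has variance at most one, so $M=\mathcal O(n^2\sqrt{\log n})$. Here $D=1$ and $d=(n-1)^2$.

4. Take $M=d^{1/p}$ and $D=1$.

5. Take $M=n^{3/2}$ and $D=1$, with $d=n^2$. ∎

### 4.2 The Additive Term and Coordinate Methods

The additive term is already necessary for linear objectives.

**Proposition 4.3.** *On $\Delta^N$ with $B\ge5\varepsilon$, every algorithm needs $\Omega(N/\log N)$ values. On the $n\times n$ transportation polytope with uniform marginals and $B\ge5n\varepsilon$, every algorithm needs $\Omega(n^2/\log n)$ values.*

The proof is in Appendix A.4. Together with Corollary 4.2, it shows that, for such $B$, the complexity on these two domains is
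$$\widetilde\Theta\big(\min\{d^2,\ d+\sqrt{d\kappa}\}\big)\qquad\text{for all }\kappa\ge1.$$

The next result explains why ARMS uses dense directions. Call a method on $\Delta^N$ a *support-growing coordinate method* if it obeys three rules:

- It queries single partial derivatives.
- Its queries and its output are supported on an active set, initially $\{1\}$.
- An index becomes active only after a query to that index has returned a nonzero value.

APDRCD and APDGCD, started at zero, activate coordinates in this way.

**Proposition 4.4.** *If $\kappa\ge c_5$, every support-growing coordinate method needs $\Omega(N\min\{N,\kappa^{1/3}\})$ partial derivatives.*

*Proof.* Let $k=\lfloor\min\{N/2,(\kappa/32)^{1/3}\}\rfloor$. Choose distinct uniformly random indices $\pi_1,\dots,\pi_k$ from $\{2,\dots,N\}$, and set
$$f(x)=\frac L{16}\Big[(x_{\pi_1}-1/k)^2+\sum_{j<k}(x_{\pi_j}-x_{\pi_{j+1}})^2\Big].$$
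Its Hessian is at most $(L/2)I$, and $|v|^2\le2\|v\|_P^2$, so (1) holds. The minimum is zero. If $x_{\pi_k}=0$, then Cauchy–Schwarz gives $f(x)\ge L/(16k^3)>\varepsilon$.

Suppose the active set is $\{1,\pi_1,\dots,\pi_j\}$. The only inactive index that can have a nonzero partial derivative is $\pi_{j+1}$. At the start of this stage, it is uniform among the inactive indices. The total number of queries therefore stochastically dominates a sum of $k$ independent uniform variables on $\{1,\dots,N-k\}$. That sum is at least $k(N-k)/2$ with probability at least $1/2$. ∎

For $\kappa=N$, these methods need $\Omega(N^{4/3})$ numbers, whereas ARMS needs $\widetilde{\mathcal O}(N)$.

## 5 Discussion

Over a polytope, one step of entropic acceleration can be paid for with about $\sqrt d$ function values, after an initial cost of about $d$. This holds under arbitrary convex constraints and with smoothness measured only in the norm of the polytope. The resulting rate is optimal on the domains of Table 1.

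Three questions remain open. First, ARMS uses exact means and covariances of known log-concave measures. These require no queries to $f$, but we have not analyzed their arithmetic cost. Second, the bound need not be tight for an individual polytope with exponentially many vertices. Third, Proposition 4.4 covers only support-growing methods, so the complexity of unrestricted methods that use only partial derivatives is not settled here.

# Appendix

## A Proofs of the Remaining Results

### A.1 Proof of Lemma 3.1

**(a)** A one-dimensional log-concave law with mean zero and variance one has density at most $1$. It also puts mass at least $1/e$ on $[0,\infty)$ (Lovász and Vempala, 2007, Section 5). Its support therefore reaches $1/e>1/3$. Apply this to every one-dimensional marginal of $\nu_\theta$.

**A bound on third derivatives.** Klartag (2023) proved that every isotropic log-concave vector $X$ in $\mathbb R^d$, $d\ge2$, satisfies
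$$\operatorname{Var}\phi(X)\le c_6\log(d)\,\mathbb E|\nabla\phi(X)|^2 .$$
We use a standard consequence, going back to Eldan (2013). For a unit vector $h$, put $Q=\mathbb E[\langle h,X\rangle XX^\top]$. Then
$$\|Q\|_F^2=\mathbb E[\langle h,X\rangle X^\top QX]\le\sqrt{\operatorname{Var}(X^\top QX)}\le\chi\|Q\|_F,$$
where $\chi=\max\{1,2\sqrt{c_6\log d}\}$. The third derivatives of $\Lambda$ are third central moments. Rescaling therefore gives, at every point $\vartheta$,
$$\|\nabla^3\Lambda(\vartheta)[h]\|_F\le\chi\,\|\Sigma_\vartheta\|_{\rm op}^{3/2}\,|h| .$$

The right side is at most $3\chi|h|$ as long as $\|\Sigma_\vartheta\|_{\rm op}\le2$. Integrate from $\Sigma_\theta=I$ along a segment of length at most $1/(4\chi)$. The operator norm stays at most $7/4$, so it never reaches $2$. Hence, for $|w|\le1/(4\chi)$,
$$\Sigma_{\theta+w}\preceq2I,\qquad\|\nabla^3\Lambda(\theta+w)[h]\|_F\le3\chi|h|,\qquad\|\Sigma_{\theta+w}-I\|_F\le3\chi|w|. \tag{7}$$

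**(b)** The first bound in (7) gives $D_\Lambda(\theta+w,\theta)\le|w|^2$. The Jacobian of $\omega$ is $\Sigma_{\theta+w}-I$, so the third bound gives $|\omega(w)|\le\frac32\chi|w|^2\le|w|$.

**(c)** The sphere of radius $\varrho$ has Poincaré constant $\varrho^2/(d-1)$. Summing its Poincaré inequality over the coordinates of $\omega$ gives
$$\mathbb E|\omega-\mathbb E\omega|^2\le\frac{\varrho^2}{d-1}\,9\chi^2\varrho^2\le\frac{18\chi^2\varrho^4}d .$$
For a unit vector $h$, the Laplacian of $\langle h,\omega(w)\rangle$ is $\operatorname{tr}\nabla^3\Lambda(\theta+w)[h]$. By (7), this is at most $3\chi\sqrt d$. Since $\omega(0)=0$, the bound (3) gives $|\mathbb E\omega|\le3\chi\varrho^2/(2\sqrt d)$. Adding the squared mean to the variance proves (c). ∎

### A.2 Proof of Lemma 3.2

Use coordinates on $E$ in which $\Sigma_\theta=I$, and restrict all gradients to $E$. Write
$$g=\nabla f(y),\quad t=a|g|,\quad W'=W(A'),\quad\lambda=W'/A',\quad w=-\sigma sY,\quad\omega=\omega(w).$$
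Then $\theta'=\theta+w$ and $x'=y+\lambda(w+\omega)$. Only $Y$ and $\sigma$ are random.

**Step 1: the size of the step.** By (4), $a|\nabla f(x)|\le t_0$. We have $\|y-x\|_P\le a/A$ and $W(A)^2\le Ad/\tau$. Lemma 2.2(b) therefore gives
$$a|g-\nabla f(x)|\le\sqrt{\tau L}\,\frac{a^2}A\le\frac{\sqrt{L/\tau}}{\ell^4d}=\frac1{\ell^4\sqrt{d\log m}}\le\frac{t_0}8 .$$
Note that $a\zeta\le e^{-\ell}$, since $a\le A<A^*$. In a short iteration,
$$t_0=a\widehat G_x\le2a|\nabla f(x)|+2e^{-\ell}.$$
As $e^{-\ell}\le t_0/8$, we conclude that
$$t\le2t_0\ \text{ always},\qquad t\ge t_0/4\ \text{ in a short iteration}. \tag{8}$$
Applying (4) at $y$ gives
$$s\le2\sqrt\ell\,(t+e^{-\ell}),\qquad\varrho:=|w|=s\sqrt d\le6\ell^{-3/2}. \tag{9}$$
Since $\chi\le\sqrt\ell$, we have $\chi\varrho\le6/\ell$. Lemma 3.1 therefore applies.

For every nonnegative function $\phi$,
$$\mathbb E\phi(w)\le\mathbb E\phi(sY)+\mathbb E\phi(-sY)=2\,\mathbb E\phi(sY). \tag{10}$$
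Combining this with Lemma 3.1(c) gives
$$\mathbb E|\omega|^2\le50\chi^2\varrho^2s^2\le(43s/\ell)^2 . \tag{11}$$

**Step 2: the mean of the step.** We have $\mathbb Ew=-a\,\mathbb E[\mathrm{clip}(\langle g,Y\rangle)Y]$. The clipping level is $\sqrt\ell\,\widehat G_y\ge\sqrt\ell\,|g|$. By symmetry around the direction of $g$,
$$\mathbb Ew=-\beta ag,\qquad 1-2de^{-\ell/2}\le\beta\le1. \tag{12}$$
The bounds on $\beta$ follow from $\mathbb EY_1^2=1$, $Y_1^2\le d$ and $\mathbb P(|Y_1|>\sqrt\ell)\le2e^{-\ell/2}$.

**Step 3: the mirror step.** Convexity gives
$$A'f(y)-Af(x)-af(u)\le\langle g,A(y-x)+a(y-u)\rangle=a\langle g,z-u\rangle .$$
By Lemma 3.1(b) and (12),
$$\mathbb E\big[\Lambda(\theta+w)-\Lambda(\theta)-\langle w,u\rangle\big]\le-\beta a\langle g,z-u\rangle+ds^2 .$$
Convexity and (1) also give
$$\langle g,z-y\rangle\le f(z)-f(y),\qquad \langle g,y-u\rangle\le f(y)-f(u)+L/2.$$
Hence $\langle g,z-u\rangle\le2B$, and
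$$(1-\beta)a\langle g,z-u\rangle\le4de^{-\ell/2}A^*B\le e^{-\ell/3}.$$
Adding these estimates and expanding $f(x')$ around $y$, we obtain
$$\mathbb E\Phi'-\Phi\le W'\,\mathbb E\langle g,w+\omega\rangle+A'\,\mathbb ED_f(x',y)+ds^2+e^{-\ell/3}. \tag{13}$$

**Step 4: the curvature term.** By (5), $y=(1-\lambda)\bar x+\lambda z$ for some $\bar x\in K$. Since $2\varrho\le1/3$, Lemma 3.1(a) shows that $y+2\lambda v\in K$ whenever $|v|\le\varrho$. This covers $v=\pm sY$ and $v=\omega$. Convexity of $D_f(\cdot,y)$ gives
$$D_f(x',y)\le\tfrac12D_f(y+2\lambda w,y)+\tfrac12D_f(y+2\lambda\omega,y).$$
We bound the first term by (10) and Lemma 2.2(c), and the second by Lemma 2.2(a). Using $A'\lambda^2\tau\le d$ and (11), we find
$$A'\,\mathbb ED_f(x',y)\le A'\lambda^2\tau\big(2s^2+\mathbb E|\omega|^2\big)\le3ds^2 . \tag{14}$$

**Step 5: the linear term.** By (9), (11) and (12),
$$W'\,\mathbb E\langle g,w+\omega\rangle\le\frac{W'}a\Big[-\beta t^2+\frac{86}{\sqrt\ell}\,t\,(t+e^{-\ell})\Big].$$
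We always have $W'/a\ge\ell^2d$. There are two cases.

- If $t\ge e^{-\ell}$, the bracket is at most $-t^2/2$.
- If $t<e^{-\ell}$, the iteration is full by (8). Then $W'/a\le\ell^2d+1$, and the right side is at most $2\ell^2de^{-2\ell}$.

In both cases,
$$W'\,\mathbb E\langle g,w+\omega\rangle\le-\tfrac12\ell^2dt^2+e^{-\ell}. \tag{15}$$

**Step 6: conclusion.** By (9), $4ds^2\le32d\ell(t^2+e^{-2\ell})$. Substituting (14) and (15) into (13) yields
$$\mathbb E\Phi'-\Phi\le-\tfrac14\ell^2dt^2+e^{-\ell/4}.$$
In a short iteration, (8) gives $\frac14\ell^2dt^2\ge1/(64\ell^2)$. ∎

### A.3 Proof of Theorem 3.3

We first show that the potential controls the error. The density of $\nu_0$ is at least $e^{-d}/\operatorname{vol}(K)$. The set $u+e^{-\ell}K$ lies in $K$, has centroid $u$, and has volume $e^{-d\ell}\operatorname{vol}(K)$. Jensen's inequality on this set gives
$$\Lambda(\theta)\ge\langle\theta,u\rangle-d(\ell+1).$$
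Moreover, $A\le2A^*$ throughout the run, so $A(f(u)-f(x^*))\le2A^*Be^{-\ell}\le1$. Consequently,
$$\Phi\ge A\big(f(x)-f(x^*)\big)\ge0 . \tag{16}$$

Initially, $\Phi\le d(\ell+1)+2\le2d\ell$. Let $T_{\rm short}$ be the number of short iterations in the ideal run. Summing Lemma 3.2 up to the bounded stopping time gives
$$\mathbb E\Big[\Phi_{\rm final}+\frac{T_{\rm short}}{64\ell^2}\Big]\le2d\ell+Te^{-\ell/4}\le3d\ell .$$
By Markov's inequality, with probability at least $0.9$,
$$\Phi_{\rm final}\le30d\ell,\qquad T_{\rm short}\le1920\,d\ell^3 . \tag{17}$$

We next count full iterations. When $A\le d/\tau$, a full iteration multiplies $A$ by $1+1/(\ell^2d)$. Since $A$ starts at $1/B$ and $\log(A^*B)\le\ell$, there are at most $2d\ell^3+1$ such iterations.

When $A>d/\tau$, a full iteration increases $\sqrt A$ by at least
$$\frac a{3\sqrt A}=\frac1{3\ell^2\sqrt{d\tau}} .$$
The number of these iterations is at most
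$$3\ell^2\sqrt{d\tau A^*}+1\le17\ell^{5/2}\sqrt{dL\log(m)/\varepsilon}+1 .$$

On the event (17), the total number of iterations is less than $T$. The run therefore stops with $A\ge A^*$. By (16), its error is at most $30d\ell/A^*=\varepsilon$.

The actual run agrees with the ideal run with probability at least $0.9$, so it succeeds with probability at least $0.8$. It makes at most $T$ iterations, each using $\mathcal O(\ell)$ values. ∎

### A.4 Proof of Proposition 4.3

We follow the planted-coordinate argument of Arias-Castro et al. (2013). Let $N$ be the number of coordinates, so $N=n^2$ for transportation plans. Put $\mu=16\sqrt{\log N}$. Consider
$$f(x)=\langle Z-\mu e_I,x\rangle,$$
where $Z$ is standard Gaussian in $\mathbb R^N$ and $I$ is a uniformly random index. With probability at least $1-2/N$, we have $\|Z\|_\infty\le\mu/8$. On this event, an accurate output must put substantial mass on $I$.

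*The simplex.* The range of $f$ is at most $5\mu/4$. Any point with $x_I<1/2$ has error greater than $\mu/4$.

*Transportation plans.* The range of $f$ is at most $\mu$. Suppose $x_I<1/(2n)$. The row and the column of $I$ each carry more than $1/(2n)$ mass elsewhere. We can therefore move mass $1/(2n)$ onto $I$ along cycles of length four. This lowers $f$ by at least
$$\frac{\mu-4\|Z\|_\infty}{2n}>\frac\mu{5n}.$$

Rescale $f$ so that $\mu/4$, or respectively $\mu/(5n)$, becomes $\varepsilon$. A successful algorithm then produces a list that contains $I$. The list has at most $2$, or respectively $2n$, indices.

Fix the algorithm's random seed, and suppose it makes $k$ queries. By Gram–Schmidt, we may assume that the queries are adaptively chosen orthonormal vectors $v_1,\dots,v_k$. Let $\mathbb P_i$ be the law of the answers when $I=i$, and let $\mathbb P_0$ be their law when nothing is planted. The chain rule gives
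$$\frac1N\sum_{i=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\mu^2}{2N}\sum_{j=1}^k\mathbb E_0|v_j|^2=\frac{k\mu^2}{2N}.$$
Under $\mathbb P_0$, the list contains an independent uniform index with probability at most $2/\sqrt N$. By Pinsker's inequality, it contains the planted index with probability at most
$$\frac2{\sqrt N}+\sqrt{\frac{k\mu^2}{4N}}.$$
This must be at least $2/3-2/N$. Hence $k=\Omega(N/\log N)$. ∎

## B Approximating Wasserstein Barycenters with ARMS

We use the distributed setting of Guo et al. (2020). Agent $k$ holds a measure $r_k\in\Delta^n$, a weight $w_k\ge0$, and a cost matrix $C_k$ with entries in $[0,1]$. The weights sum to one. Define
$$\mathcal W_k(q)=\min\{\langle C_k,X\rangle:X\ge0,\ X\mathbf 1=r_k,\ X^\top\mathbf 1=q\}.$$
The agents share a random seed. In one *scalar round*, each agent contributes one real number and all agents learn the sum.

**Corollary B.1.** *Let $K\subseteq\Delta^n$ be a compact convex set of dimension $d\ge2$, known to all agents, and let $0<\varepsilon\le1$. With probability at least $2/3$, the agents find an $\varepsilon$-minimizer of $\sum_kw_k\mathcal W_k$ over $K$ in $\widetilde{\mathcal O}(\sqrt{dn}/\varepsilon)$ scalar rounds.*

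*Proof.* Put $\rho=n/(4\varepsilon)$ and
$$\mathcal W_k^\rho(q)=\min_{q'\in\Delta^n}\Big\{\mathcal W_k(q')+\frac\rho2|q-q'|^2\Big\}.$$
This function is convex and $\rho$-smooth in the Euclidean norm, and agent $k$ can evaluate it locally. On the simplex,
$$|\mathcal W_k(q)-\mathcal W_k(q')|\le\tfrac12\|q-q'\|_1\le\tfrac12\sqrt n\,|q-q'|.$$
It follows that
$$0\le\mathcal W_k-\mathcal W_k^\rho\le\frac n{8\rho}=\frac\varepsilon2 .$$

The function $f=\sum_kw_k\mathcal W_k^\rho$ satisfies (1) with $P=\Delta^n$ and $L=B=2\rho$. All agents run ARMS on $f$ with the shared seed and accuracy $\varepsilon/2$. Each evaluation of $f$ takes one scalar round, so Theorem 3.3 gives the bound. ∎

For $K=\Delta^n$, each agent contributes $\widetilde{\mathcal O}(n/\varepsilon)$ numbers. The bound for accelerated gradient descent on the same smoothed objective is $\widetilde{\mathcal O}(n^{3/2}/\varepsilon)$. The saddle-point method of Dvinskikh and Tiapkin (2021) already removes the factor $\sqrt n$ from the iteration count by exploiting the structure of the linear program. Corollary B.1 uses only values of the smoothed costs and allows any convex constraint on the barycenter.
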